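# On the least asymptotic cost of approximating a smooth maximum from below with small errors in setting the x-levels

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

An experimenter who searches for a critical level θ may have reasons not to exceed it, and may also be unable to set the levels exactly. When θ is the root of a regression function, ANBAR [1] shifted the Robbins-Monro process so that it exceeds θ only finitely often. ISOGAI [8] proved that this property survives errors in the levels, of the kind studied by DUPAČ and KRÁL [5], if their variances are $O(n^{-a})$ with $a>1$. These results show that an approach from below is possible. They do not say what it must cost.

We answer this question when θ is the point at which the regression function $M$ is largest, which is the problem of KIEFER and WOLFOWITZ (KW) [11]. Here the responses at one level do not tell on which side of θ that level lies. The levels have to be varied, and the variations have to stay on the safe side. As in LAI and ROBBINS [12], the cost is accumulated over the experiments:
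$$R_n=\sum_{i\le n}\{M(\theta)-M(\xi_i)\},$$
where $\xi_i$ is the level actually applied. We allow $d$ factors, of which the first should not exceed its optimal value.

Without any restriction on the levels, the best order of $E[R_n]$ at a nondegenerate maximum is $n^{1/2}$; see COPE [3], KESKIN and ZEEVI [10] and SHAMIR [14]. One-sided search has been studied for a given horizon, with monotone levels, by CHEN [2], by JIA, LI and RAVI [9] and by SALEM, GUPTA and KAMBLE [13]. The last paper reaches the order $n^{1/2}$ up to logarithmic factors for smooth, strongly concave functions. As far as we know, neither the exact order nor the constant has been found under Anbar's requirement.

We construct a procedure which overshoots only finitely often with probability one and satisfies
$$E[R_n]\sim \tfrac43\,\sigma\sqrt{2n\log\log n},\tag{1.1}$$
where $\sigma^2$ is the variance of the response at θ. The main assumptions are a global condition of KW type, a bounded Hölder continuous Hessian, response errors with an exponential moment, and centred level errors of size $O(n^{-1/4})$. The procedure knows neither σ nor the Hessian nor the constants in these assumptions. The right side of (1.1) depends neither on the curvature of $M$ nor on $d$.

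We then prove that (1.1) cannot be improved. Suppose that $M$ is quadratic with known Hessian, the response errors are normal and the levels are exact. For almost every position and height of the maximum, no procedure with finitely many overshoots has a smaller upper limit in (1.1). If the expected number of overshoots is also required to be $O(n^{1-\lambda})$ locally uniformly, where $0<\lambda\le1$, both statements hold with $\lambda\log n$ in place of $\log\log n$.

Several ideas are borrowed. Experimenting at a lower confidence limit goes back to EICHHORN and ZACKS [6], and the need for an iterated logarithm in one-sided sequential problems goes back to FARRELL [7]. The balance between the spread of the levels and the cost is the source of the rate $n^{1/2}$ in [3] and [10]. The constant 4/3 comes from a further effect: the safety margin shrinks with time, and this drift of the levels itself carries information about θ.

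Section 2 contains the assumptions, the procedure and a lemma. Convergence is proved in section 3. Section 4 prepares the two main theorems, which are stated and proved in section 5.

## 2. Preliminaries

We write $x^{(1)}$ for the first coordinate of $x\in R^d$, $e_1,\dots,e_d$ for the unit vectors, a prime for transposition and $\preceq$ for the order of symmetric matrices.

A *procedure* chooses the setting $X_n\in R^d$ as a measurable function of $Y_1,\dots,Y_{n-1}$ and of an independent auxiliary random variable. The applied level and the response are
$$\xi_n=X_n+u_n,\qquad Y_n=M(\xi_n)+v_n .$$
The error $u_n$ is not observed. The $n$-th experiment *overshoots* if $\xi_n^{(1)}>\theta^{(1)}$. Let $O_n$ be the number of overshoots among the first $n$ experiments, $n\le\infty$.

Let $\mathfrak A_n$ be generated by the auxiliary variable and $u_1,v_1,\dots,u_n,v_n$, and let $E_n^*$ denote expectation given $\mathfrak A_{n-1}$ and $u_n$. We suppose that for some $K\ge1$, $0<\eta\le1$, $\sigma\ge1/K$ and $|\theta|\le K$, the function $M$ is twice differentiable and
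$$-(x-\theta)'\nabla M(x)\ge |x-\theta|^2/K,\tag{2.1}$$
$$\|\nabla^2M(x)\|\le K,\qquad\|\nabla^2M(x)-\nabla^2M(y)\|\le K|x-y|^\eta,\tag{2.2}$$
$$E[u_n\mid\mathfrak A_{n-1}]=0,\qquad |u_n|\le Kn^{-1/4},\tag{2.3}$$
$$E_n^*[v_n]=0,\qquad E_n^*[e^{|v_n|/K}]\le2,\qquad |E_n^*[v_n^2]-\sigma^2|\le K|\xi_n-\theta|^\eta.\tag{2.4}$$
The eigenvalues of $A=-\nabla^2M(\theta)$ then lie in $[1/K,K]$. Let $G$ be the lower triangular matrix with positive diagonal such that $GG'=A^{-1}$.

Throughout, $L(t)$ is one of the functions
$$\log\log t,\qquad \lambda\log t\quad(0<\lambda\le1),$$
replaced by 1 wherever it is undefined or smaller than 1. Put $D(t)=(2\sigma^2L(t)/t)^{1/4}$, so that $nD(n)^2=\sigma\sqrt{2nL(n)}$.

The modified KW procedure runs in stages $j=3,4,\dots$. Its tuning is chosen for the convenience of the proofs. Put
$$N_j=e^{j/\log j},\quad n_j=\lceil N_{j+1}-N_j\rceil,\quad h_j=N_j^{-1/4},\quad L_j=L(N_j),\quad\varepsilon_j=L_j^{-1/8}.$$
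Each stage has a pilot part followed by a main part.

*Pilot part.* Let $H_j=j^{12}h_j$ and $m_j=\lceil j^{-28}N_j\rceil$. A *probe at $x$* consists of $m_j$ experiments at each setting $x-H_j(e_1+\alpha)$, where α runs through the vectors of nonnegative integers with sum at most 2. It returns the unique quadratic polynomial $q$ which interpolates the mean responses.

Start from $x=P_{j-1}$, where $P_2=0$. Repeat the following step $j^3$ times: probe at $x$, and replace $x$ by the projection of $x+j^{-1}\nabla q(x)$ on the ball $\{|x|\le j\}$. Call the final point $P_j$. Let $A_j$ be $-\nabla^2q$ for the last probe, and let $s_j^2$ be the sample variance at the first setting of that probe. The number $s_j^2$ and the eigenvalues of $A_j$ are truncated to $[1/j,j]$. Define $G_j$ from $A_j$ as $G$ was defined from $A$, and put
$$\delta_j=(2s_j^2L_j/N_j)^{1/4}.$$

*Main part.* The *window* of stage $j$ consists of the stages $i\ge3$ with $j-(\log j)^{3/2}\le i<j$. Let $W_j$ be the set of their main experiments. Regress
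$$Y_n+\tfrac12(X_n-P_j)'A_j(X_n-P_j),\qquad n\in W_j,$$
on $(1,X_n)$ by least squares. Let $\hat\beta_j$ be the slope and $S_j=\sum_{W_j}(X_n-\bar X)(X_n-\bar X)'$ the scatter matrix. Put
$$\hat\theta_j=P_j+A_j^{-1}\hat\beta_j,\qquad \hat S_j=G_j^{-1}S_j(G_j^{-1})',\qquad\tau_j^2=(\hat S_j^{-1})_{11},$$
$$\mu_j=\max\Big\{\tfrac{\sqrt3}{2}\delta_j,\ (1+\varepsilon_j)s_j\tau_j\sqrt{2L_j}\Big\}+\varepsilon_j\delta_j,\qquad B_j=\hat\theta_j-\mu_jG_je_1.\tag{2.5}$$
As a safeguard, replace $B_j$ by $P_j$ if (2.5) is undefined or gives $|B_j-P_j|>j^4h_j$.

Now make $n_j$ experiments. For $r=1,\dots,d$, exactly $p_{jr}$ of them are made at $B_j-L_j\delta_jG_je_r$, where
$$p_{j1}=\Big\lfloor\frac{7n_j}{12L_j^2}\Big\rfloor,\qquad p_{jr}=\Big\lfloor\frac{\varepsilon_jn_j}{3dL_j^2}\Big\rfloor\quad(r\ge2).\tag{2.6}$$
The others are made at $B_j$. Since $G_j$ is lower triangular, none of these settings has a larger first coordinate than $B_j$.

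The following lemma is a discrete form of the method of mixtures (see DE LA PEÑA, KLASS and LAI [4]).

LEMMA 2.1. *Let $t,B\ge1$. For $n$ in a fixed finite set, let $z_n\in R^q$ be $\mathfrak A_{n-1}$-measurable and let $w_n$ be $\mathfrak A_n$-measurable. Suppose that*
$$E[\exp(a'z_nw_n)\mid\mathfrak A_{n-1}]\le\exp\{(a'z_n)^2/2\}\qquad\text{for }|a|\le t.$$
*Then $U=\sum z_nw_n$ and $V=\sum z_nz_n'$ satisfy*
$$P\{U'V^{-1}U\ge t^2,\ I\preceq V\preceq B^2I\}\le2(3tB)^qe^{-t^2/2}.$$

PROOF. Take a $1/B$-net of the ball $\{|a|\le t\}$ with at most $(3tB)^q$ points. On the event in question write $|a|_V^2=a'Va$ and $Q=|V^{-1}U|_V\ge t$. The point $a^*=(t/Q)V^{-1}U$ lies in the ball, so some point $a$ of the net has $|a-a^*|_V\le1$. For this point,
$$2a'U-a'Va=Q^2-|a-V^{-1}U|_V^2\ge Q^2-(Q-t+1)^2\ge t^2-1 .$$
For each fixed $a$ we have $E[\exp(a'U-a'Va/2)]\le1$. Markov's inequality, summed over the net, gives the assertion. ∎

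## 3. Convergence of the modified KW process

In statements about the modified KW procedure, (2.1) to (2.4) are assumed and $j$ is understood to be large. The threshold for $j$, the positive constants $C,c$ and the terms $O(\cdot)$, $o(\cdot)$ depend only on $d,K,\eta$ and $L$.

We first record some elementary facts. Every power of $j$ is $N_j^{o(1)}$. Also $N_{j+1}\sim N_j$, $n_j\sim N_j/\log j$ and $\frac12\log j\le L_j\le j/\log j$. The pilot parts up to stage $j$ contain $o(N_j)$ experiments, so $n\sim N_j$ for every experiment $n$ of stage $j$.

On the window of stage $j$ we have $L_i\sim L_j$, and its first stage has $\log(N_j/N_i)\sim(\log j)^{1/2}$. With $D_j=D(N_j)$, comparison with integrals gives the following sums over the window:
$$\sum n_i\sim N_j,\qquad\sum n_iD_i\sim\tfrac43N_jD_j,\qquad\sum n_iD_i^2\sim2N_jD_j^2.\tag{3.1}$$

We say that events $E_j$ have *overwhelming probability* if $1-P(E_j)=O(N_j^{-p})$ for every $p$. The same is then true of $\bigcap_{j/2\le i\le j}E_i$. All levels of stage $j$ are bounded by a fixed power of $j$, because of the truncations and the safeguard.

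Write
$$Y_n=M(X_n)+b_n+w_n,\qquad b_n=E[M(\xi_n)-M(X_n)\mid\mathfrak A_{n-1}].\tag{3.2}$$
The $w_n$ are martingale differences. By (2.2) and (2.3), $|b_n|\le Cn^{-1/2}$ and $|w_n-v_n|\le C(1+|X_n|)n^{-1/4}$. Hence $E[e^{c|w_n|}\mid\mathfrak A_{n-1}]\le C$. When $|X_n-\theta|\le1$, (2.4) also gives
$$\big|E[w_n^2\mid\mathfrak A_{n-1}]-\sigma^2\big|\le C(|X_n-\theta|+n^{-1/4})^\eta.\tag{3.3}$$

THEOREM 3.1. *Under (2.1) to (2.4), the following hold with overwhelming probability:*
$$|P_j-\theta|\le Cj^3h_j,\qquad\|A_j-A\|+\|G_j-G\|\le Cj^{-9},\qquad|s_j-\sigma|\le C/j;\tag{3.4}$$

(3.5) *the pilot levels of stage $j$ lie within $CH_j$ of θ and do not overshoot.*

*Moreover $X_n\to\theta$ with probability one and in mean square.*

PROOF. By Bernstein's inequality for martingales, the average of the $w_n$ at a setting of a probe exceeds $jm_j^{-1/2}$ in absolute value with probability at most $2e^{-cj^2}$. Thus, with overwhelming probability, all mean responses in the pilot part are within $Cj^{15}h_j^2$ of the values of $M$ at their settings.

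At the settings of a probe at $x$, the function $M$ differs from its second order Taylor polynomial at $x$ by at most $CH_j^{2+\eta}\le h_j^2$. Interpolation reproduces that polynomial, so by scaling
$$|\nabla q(x)-\nabla M(x)|\le Cj^3h_j,\qquad\|\nabla^2q-\nabla^2M(x)\|\le Cj^{-9}.$$
By (2.1) and (2.2),
$$|x+j^{-1}\nabla M(x)-\theta|^2\le\Big(1-\frac2{Kj}+\frac{K^2}{j^2}\Big)|x-\theta|^2\le\Big(1-\frac1{2Kj}\Big)^2|x-\theta|^2.$$
The projection does not increase the distance to θ. Therefore the $r$-th iterate satisfies
$$|x_r-\theta|\le(1-1/(2Kj))^r|P_{j-1}-\theta|+Cj^3h_j.\tag{3.6}$$
Since $|P_{j-1}-\theta|\le2j$, the last two iterates are within $Cj^3h_j$ of θ. This proves the bounds for $P_j$ and $A_j$. The bound for $G_j$ follows because $G$ is a smooth function of $A$.

By Burkholder's inequality, the average of $m_j$ terms $w_n^2-E[w_n^2\mid\mathfrak A_{n-1}]$ has $2p$-th moment $O(m_j^{-p})$ for every $p$. So it is at most $1/j$ in absolute value with overwhelming probability. With (3.2) and (3.3) this gives the bound for $s_j$.

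If (3.4) also holds at stage $j-1$, then (3.6) puts every iterate within $Cj^3h_j=o(H_j)$ of θ. Each setting of a probe has first coordinate at least $H_j$ below that of the iterate, and $|u_n|\le2Kh_j$. This proves (3.5).

Finally, under (3.4) the safeguard keeps the main settings within $Cj^4h_j$ of θ. The two convergence statements follow from the Borel-Cantelli lemma and the polynomial bound on the levels. ∎

## 4. Auxiliary lemmas

The first three lemmas concern the modified KW procedure. Let $\Omega_j$ be the event that (3.4) and (3.5) hold at all stages between $j/2$ and $j$. On this event $\delta_i=D_i(1+O(1/j))$ for these stages. Put
$$\beta_j=A(\theta-P_j),\qquad\Delta_j=G_j'(\hat\beta_j-\beta_j),\qquad Q_j^2=\Delta_j'\hat S_j\Delta_j=(\hat\beta_j-\beta_j)'S_j(\hat\beta_j-\beta_j).$$
Let $Q_j^0$ be the length of the projection of $(w_n)_{n\in W_j}$ on the space spanned by the regressors $(1,X_n)$. Write $\hat S_j=\hat S_j^w+\hat S_j^b$ for the decomposition into the scatter within stages and the scatter between stages.

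LEMMA 4.1. *On $\Omega_j$,*
$$\hat S_j^w\succeq(1-o(1))N_jD_j^2\,\mathrm{diag}\Big(\frac76,\frac{2\varepsilon_j}{3d},\dots,\frac{2\varepsilon_j}{3d}\Big),\qquad\mu_j\le\delta_j,\tag{4.1}$$
$$\hat\theta_j-\theta=G_j\Delta_j+O(j^{-6}h_j),\qquad|\Delta_j^{(1)}|\le\tau_jQ_j,\qquad|\Delta_j|^2\le\frac{CQ_j^2D_j^2}{\varepsilon_jL_j},\tag{4.2}$$
$$Q_j\le Q_j^0+CL_j^{1/4}.\tag{4.3}$$
*Further, $|X_n-\theta|$ and $|X_n-P_j|$ are at most $j^{9/2}h_j$ for $n\in W_j$.*

PROOF. Let $p_i=(p_{i1},\dots,p_{id})'$. The scatter within the main part of stage $i$ is
$$L_i^2\delta_i^2\,G_i(\mathrm{diag}\,p_i-p_ip_i'/n_i)G_i'.$$
By Schwarz's inequality, $p_ip_i'/n_i\preceq L_i^{-2}\mathrm{diag}\,p_i$. Also $G_j^{-1}G_i=I+O(j^{-9})$, and the entries of $p_i$ have ratios at most $Cj$. So stage $i$ contributes at least $(1-o(1))L_i^2D_i^2\,\mathrm{diag}\,p_i$ to $\hat S_j^w$. Summing by (2.6) and (3.1), we get the first part of (4.1).

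Put $J_j=(N_j\delta_j^2\tau_j^2)^{-1}$. Then (2.5) reads
$$\mu_j/\delta_j=\max\{\sqrt3/2,\ (1+\varepsilon_j)J_j^{-1/2}\}+\varepsilon_j.\tag{4.4}$$
The first part of (4.1) gives $J_j\ge7/6-o(1)$, whence $\mu_j\le\delta_j$.

Next, $\hat\theta_j-\theta=G_j\Delta_j+(A_j^{-1}A-I)(\theta-P_j)$. This and (3.4) give the first relation in (4.2). The second is Schwarz's inequality. The third follows from (4.1) and $N_jD_j^4=2\sigma^2L_j$.

The last assertion holds because $h_i/h_j=j^{o(1)}$ on the window. It implies that, for $n\in W_j$,
$$Y_n+\tfrac12(X_n-P_j)'A_j(X_n-P_j)=\text{const}+\beta_j'X_n+w_n+r_n,$$
where
$$|r_n|\le|b_n|+C|X_n-\theta|^{2+\eta}+\|A_j-A\|\,|X_n-P_j|^2\le Cn^{-1/2}.$$
Thus $\sum_{W_j}r_n^2\le C(\log j)^{1/2}\le CL_j^{1/2}$. Since $Q_j$ is the length of the projection of $(w_n+r_n)$ on the centred regressors, (4.3) follows. ∎

LEMMA 4.2. *The events $\Gamma_j=\Omega_j\cap\{Q_j\le2\sigma j^{1/2}\}$ have overwhelming probability, and on $\Gamma_j$ the safeguard is not used. Moreover*
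$$E[Q_j^2;\Gamma_j]\le CL_j^{1/2},\tag{4.5}$$
$$P\{Q_j>(1+\varepsilon_j)s_j\sqrt{2L_j},\ \Gamma_j\}\le C\exp(-L_j-\tfrac12L_j^{7/8}).\tag{4.6}$$

PROOF. Let $1\le\rho\le j^5$ and $1\le t\le j$. Put $y_n=(X_n-\theta)/h_j$, and let $F_j(\rho)$ be the event that $\Omega_j$ occurs and $|y_n|\le\rho$ for all $n\in W_j$. We apply Lemma 2.1 to
$$z_n=2\rho N_j^{-1/2}(1,y_n')'\,1_{\{|y_n|\le\rho\}}\qquad\text{and}\qquad w_n/\sigma_j,\quad\sigma_j=(1+1/j)\sigma.$$
Its hypothesis follows from (3.3) and the bound
$$E[e^{sw_n}\mid\mathfrak A_{n-1}]\le1+\tfrac12s^2E[w_n^2\mid\mathfrak A_{n-1}]+C|s|^3\qquad(|s|\le c),$$
because $t|z_n|$, $\rho h_j$ and $n^{-1/4}$ are smaller than every negative power of $j$.

The set $W_j$ has between $N_j/2$ and $2N_j$ elements. On $F_j(\rho)$, the scatter of the $y_n$ is at least $cL_j^{3/8}N_jI\succeq N_jI$ by (4.1). Hence, for $a_0\in R$ and $a\in R^d$,
$$a_0^2+|a|^2\le2(a_0+a'\bar y)^2+3\rho^2|a|^2\le4\rho^2N_j^{-1}\sum_{W_j}(a_0+a'y_n)^2.$$
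So $I\preceq V\preceq16\rho^4I$ on this event. Lemma 2.1 and (4.3) give
$$P\{Q_j>\sigma_jt+CL_j^{1/4},\ F_j(\rho)\}\le2(12t\rho^2)^{d+1}e^{-t^2/2}.\tag{4.7}$$

By Lemma 4.1, $F_j(j^5)=\Omega_j$. The choice $\rho=j^5$, $t=j^{1/2}$ shows that $\Gamma_j$ has overwhelming probability. On $\Gamma_j$, (3.4), (4.1) and (4.2) put the point defined by (2.5) within $Cj^3h_j$ of $P_j$. Thus the safeguard is not used.

We now reduce ρ. Since $\log j\le2L_j$, the choice $\rho=j^5$ and $t=C_1L_j^{1/2}$, with a large constant $C_1$, makes the right side of (4.7) at most $e^{-5L_j}$. Apply this at each stage $i$ of the window. Outside an event of probability $Ce^{-4L_j}$, all these stages satisfy $\Gamma_i$ and $Q_i\le CL_i^{1/2}$. By (4.1) and (4.2), their main settings then lie within
$$CL_i^{5/4}h_i\le\exp(L_j^{1/2})\,h_j$$
of θ. Using (4.7) again with $\rho=\min\{j^5,\exp(L_j^{1/2})\}$, we obtain
$$P\{Q_j>\sigma_jt+CL_j^{1/4},\ \Gamma_j\}\le t^{d+1}\exp(CL_j^{1/2}-t^2/2)+Ce^{-4L_j}.\tag{4.8}$$

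Integration gives (4.5), since $Q_j^2\le Cj$ on $\Gamma_j$ and $je^{-4L_j}\le1$. For (4.6) take $t=(1+\varepsilon_j/2)\sqrt{2L_j}$. Then $t^2/2\ge L_j+L_j^{7/8}$. Moreover $\sigma_jt+CL_j^{1/4}\le(1+\varepsilon_j)s_j\sqrt{2L_j}$ on $\Gamma_j$, because $\varepsilon_jL_j^{1/2}=L_j^{3/8}$ and $j\varepsilon_j\to\infty$. ∎

By (4.1), the excursions (2.6) alone give $J_j\ge7/6-o(1)$. The next lemma shows that the drift of the levels supplies a further 1/6.

LEMMA 4.3. *Let $x_j=\mu_j/\delta_j-\sqrt3/2$ on $\Gamma_j$, and $x_j=0$ elsewhere. Then $0\le x_j\le1$ and $E[x_j^2]\to0$.*

PROOF. The bounds follow from (4.1) and (4.4). Set $\Delta_i=0$ off $\Gamma_i$. By (4.2) and (4.5),
$$E[\varepsilon_i^{-1}|\Delta_i|^2/D_i^2]\le CL_i^{-1/4}.\tag{4.9}$$
For $i$ in the window of stage $j$ let $\pi_i=n_iD_i^2/(N_jD_j^2)$, so that $\sum\pi_i\to2$. With a suitable constant $C$ put
$$Z_j=\Big(\sum\pi_ix_i^2\Big)^{1/2}+C\Big(\sum\pi_i\varepsilon_i^{-1}|\Delta_i|^2/D_i^2\Big)^{1/2}.$$
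We claim that
$$x_j\le Z_j/3+o(1)\qquad\text{on }\bigcap_{j/2\le i\le j}\Gamma_i.\tag{4.10}$$

If $J_j\ge4/3$, this is clear from (4.4). Suppose that $J_j<4/3$. The vector $a=\tau_j^{-2}\hat S_j^{-1}e_1$ has $a^{(1)}=1$ and $a'\hat S_ja=N_j\delta_j^2J_j$. Hence $|a|^2\le C/\varepsilon_j$ by (4.1).

Let $\bar X_i$ be the mean of the main settings of stage $i$, and put $f_i=a'G_j^{-1}(\theta-\bar X_i)$. By (2.5), (2.6), (3.4) and (4.2),
$$\big|f_i-(\sqrt3/2+x_i)D_i\big|\le C\varepsilon_j^{-1/2}(|\Delta_i|+D_i/L_i).$$
Consider the seminorm given by
$$\|f\|_*^2=\frac1{N_jD_j^2}\min_{s\in R}\sum n_i(f_i-s)^2.$$
We have $a'\hat S_j^ba=N_jD_j^2\|f\|_*^2$. By (3.1),
$$\|(\sqrt3D_i/2)_i\|_*^2\to\tfrac34\big(2-\tfrac{16}9\big)=\tfrac16.$$
The triangle inequality gives $\|f\|_*\ge6^{-1/2}-Z_j-o(1)$. Adding the bound (4.1) for $a'\hat S_j^wa$, we find
$$J_j\ge\tfrac76+(6^{-1/2}-Z_j)_+^2-o(1).$$
The function $\psi(s)=(7/6+s^2)^{-1/2}$ satisfies $\psi(6^{-1/2})=\sqrt3/2$ and $|\psi'|\le4/(7\sqrt3)<1/3$. Now (4.4) yields (4.10).

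Take $L^2$ norms in (4.10) and use (4.9). The number $\kappa=\limsup(E[x_j^2])^{1/2}\le1$ satisfies $\kappa\le(\sqrt2/3)\kappa$. Hence $\kappa=0$. ∎

The last lemma concerns an *arbitrary* procedure in the model
$$d=1,\qquad u_n=0,\qquad Y_n=b-\tfrac12(X_n-\theta)^2+v_n,\tag{4.11}$$
where the $v_n$ are independent $N(0,\sigma^2)$ and $(\theta,b)$ is unknown. Put $X_0=0$ and
$$\bar X_n=\frac1{n+1}\sum_{i=0}^nX_i,\qquad I_n=1+\sum_{i=0}^n(X_i-\bar X_n)^2,\qquad\nu_n=\sigma I_n^{-1/2}.$$
The sequence $\nu_n$ is nonincreasing, and
$$2R_n+\theta^2+1=I_n+(n+1)(\theta-\bar X_n)^2.\tag{4.12}$$
Call $n$ *regular* if $R_n\le n^{1/2}\log n$. Call a set of integers *thin* if the sum of $1/n$ over its elements $n\le N$ is $o(\log N)$.

LEMMA 4.4. *Consider any procedure in the model (4.11). If $L(t)=\lambda\log t$, assume that $E[O_n]=O(n^{1-\lambda})$ uniformly on bounded sets of $(\theta,b)$. Let $0<\varepsilon<1/4$. Then for Lebesgue almost every $(\theta,b)$, almost surely on $\{O_\infty<\infty\}$, all regular $n$ outside a thin set satisfy*
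$$\theta-X_{n+1}\ge(1-2\varepsilon)\sqrt{2L(n)}\,\nu_n.\tag{4.13}$$

PROOF. With $\zeta=b-\theta^2/2$ we have $Y_n+X_n^2/2=\zeta+\theta X_n+v_n$. Give θ and ζ independent $N(0,\sigma^2)$ prior laws. By Fubini's theorem it suffices to prove the assertion under the joint law of the parameters and the data.

Let $\mathfrak F_n$ be generated by the auxiliary variable and $Y_1,\dots,Y_n$. Given $\mathfrak F_n$, the pair $(\theta,\zeta)$ is normal with some mean $(\theta_n,\zeta_n)$, and θ has variance $\nu_n^2$. Given θ as well, ζ has mean $\zeta_n-\bar X_n(\theta-\theta_n)$ and variance $\sigma^2/(n+1)$.

The event $|\theta-\theta_n|>\varepsilon\sqrt{2L(n)}\,\nu_n$ has probability at most $2(\log n)^{-\varepsilon^2}$ for large $n$. So the sum of $1/(n\log n)$ over the $n\ge2$ at which it occurs is finite almost surely. By Kronecker's lemma these $n$ form a thin set.

Let $k=k(n)$ be defined by $2^k\le n<2^{k+1}$. The normal posterior law gives $P\{|\theta-\bar X_{2^k}|<k^{-2}\nu_{2^k}\}\le k^{-2}$. Hence $\nu_{2^k}\le k^2|\theta-\bar X_{2^k}|$ eventually. By (4.12) and the monotonicity of $R_n$ and $\nu_n$, all large regular $n$ therefore satisfy
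$$k^{-1}2^{-k/4}\le\nu_n\le k^32^{-k/4}.\tag{4.14}$$

Put $z_n=(1-\varepsilon)\sqrt{2L(n)}$. Call $n\ge2$ *bold* if (4.14) holds and $X_{n+1}>\theta_n-z_n\nu_n$. This is an event in $\mathfrak F_n$. It remains to show that the bold regular $n$ form a thin set. For a standard normal variable $Z$ and large $n$,
$$P\{z_n+1<Z<z_n+2\}\ge2e^{-(1-\varepsilon)L(n)}.\tag{4.15}$$

*Case $L(t)=\log\log t$.* An overshoot is not an event in $\mathfrak F_n$, so we wait until the data nearly reveal it. Let $t_1$ be the first bold $n$. Given $t_r$, put $k_r=k(t_r)$, and let $t_{r+1}$ be the first bold $n$ with $k(n)>k_r$ and $\nu_n\le\nu_{t_r}/k_r$. These are stopping times, and $k_r\ge r$. If one of them is infinite, then by (4.14) there are only finitely many bold $n$. Define
$$E_r=\{t_{r+1}=\infty\}\cup\{\theta_{t_{r+1}}<\theta_{t_r}-(z_{t_r}+\tfrac12)\nu_{t_r}\},$$
$$F_r=\{t_{r+1}<\infty,\ |\theta_{t_{r+1}}-\theta|>\tfrac12\nu_{t_r}\}.$$
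Chebyshev's inequality at time $t_{r+1}$ gives $P(F_r\mid\mathfrak F_{t_r})\le4/r^2$. Thus only finitely many $F_r$ occur.

The event $E_r$ belongs to $\mathfrak F_{t_{r+1}}$. It occurs whenever $\theta<\theta_{t_r}-(z_{t_r}+1)\nu_{t_r}$ and $F_r$ fails. By (4.15), for large $r$,
$$P(E_r\mid\mathfrak F_{t_r})\ge k_r^{-(1-\varepsilon)}-4/r^2\qquad\text{on }\{t_r<\infty\}.$$
Suppose that all $t_r$ are finite and $\sum k_r^{-(1-\varepsilon)}=\infty$. By Lévy's conditional Borel-Cantelli lemma, infinitely many $E_r$ occur. But $E_r\setminus F_r$ implies $\theta<\theta_{t_r}-z_{t_r}\nu_{t_r}<X_{t_r+1}$, which is an overshoot. Hence $\sum k_r^{-(1-\varepsilon)}<\infty$ almost surely on $\{O_\infty<\infty\}$.

For large $r$, (4.14) shows that every bold $n$ with $k(n)\ge k_r+40\log k_r$ has $\nu_n\le\nu_{t_r}/k_r$. So the set $\mathcal K$ of the values $k(n)$ at bold $n$ has at most $1+40\log k_r$ elements in $[k_r,k_{r+1})$. Therefore $\sum_{k\in\mathcal K}1/k<\infty$. It follows that $\mathcal K$ has density zero, and the bold $n$ form a thin set.

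*Case $L(t)=\lambda\log t$.* Summing the hypothesis over dyadic blocks, we see that almost surely, for every integer $m$,
$$\sum_nn^{-1}e^{(1-\varepsilon)L(n)}P\{X_{n+1}>\theta,\ |\theta|+|\zeta|\le m\mid\mathfrak F_n\}<\infty.\tag{4.16}$$
For a large bold regular $n$, consider the set of parameter values $(\tilde\theta,\tilde\zeta)$ with
$$z_n+1<(\theta_n-\tilde\theta)/\nu_n<z_n+2,\qquad|\tilde\zeta-\zeta_n+\bar X_n(\tilde\theta-\theta_n)|\le\sigma.$$
By (4.15) its posterior probability is at least $e^{-(1-\varepsilon)L(n)}$, and $X_{n+1}>\tilde\theta$ throughout it.

The martingale $(\theta_n,\zeta_n)$ converges. Along bold regular $n$, the means $\bar X_n$ are bounded by (4.12), and $z_n\nu_n\to0$ by (4.14). So on almost every path all these sets lie in one bounded set. By (4.16), the sum of $1/n$ over the bold regular $n$ is finite. ∎

## 5. Main results

THEOREM 5.1. *Suppose that (2.1) to (2.4) hold. Then the modified KW procedure overshoots only finitely often with probability one, and*
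$$\lim_{n\to\infty}\frac{E[R_n]}{\sigma\sqrt{2nL(n)}}=\frac43.$$
*If $L(t)=\lambda\log t$, then also $E[O_n]\le Cn^{1-\lambda}$, where $C$ depends only on $d,K,\eta,\lambda$.*

PROOF. Suppose that $\Gamma_j$ occurs and that $Q_j\le(1+\varepsilon_j)s_j\sqrt{2L_j}$. By (2.5) and (4.2), $\mu_j-\Delta_j^{(1)}\ge\varepsilon_j\delta_j$. Hence
$$(\theta-B_j)^{(1)}=(G_j)_{11}(\mu_j-\Delta_j^{(1)})+O(j^{-6}h_j)\ge cL_j^{1/8}h_j\ge2Kh_j.$$
Since $|u_n|\le2Kh_j$, no main experiment of stage $j$ overshoots. By (3.5), no pilot experiment does. Lemma 4.2 therefore gives
$$P\{\text{some experiment of stage }j\text{ overshoots}\}\le C\exp(-L_j-\tfrac12L_j^{7/8}).\tag{5.1}$$
For large $j$ we have $e^{-L_j}\le(\log j)/j$ and $L_j\ge\frac12\log j$. Thus the right side of (5.1) is summable, and $O_\infty<\infty$ almost surely. If $L(t)=\lambda\log t$, the expected number of overshoots up to stage $j$ is at most
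$$C+C\sum_{i\le j}N_i^{1-\lambda}\exp(-\tfrac12L_i^{7/8})\le CN_j^{1-\lambda}.$$

We turn to the cost of stage $j$. The complement of $\Gamma_j$ contributes $o(1)$ to its expectation. On $\Gamma_j$ the pilot part costs at most
$$Cj^3m_jH_j^2\le CN_j^{1/2}/j=o(n_jD_j^2).$$

For a main experiment $n$, put $g_n=(\sqrt3/2)e_1$ if it is made at $B_j$, and $g_n=(\sqrt3/2)e_1+L_je_r$ if it is one of the $p_{jr}$ excursions. By (2.6), the mean of $|g_n|^2$ over the main part tends to
$$\frac34+\frac7{12}=\frac43.$$
On $\Gamma_j$, (2.3), (2.5), (3.4) and (4.2) give
$$\big|D_j^{-1}G^{-1}(\theta-\xi_n)-g_n\big|\le x_j+2|\Delta_j|/D_j+C(L_j/j+L_j^{-1/4}).$$
The right side tends to zero in mean square, by Lemma 4.3 and (4.9). By (2.2), on $\Gamma_j$ we also have
$$M(\theta)-M(\xi_n)=(\tfrac12+o(1))\,|G^{-1}(\theta-\xi_n)|^2.$$
So the expected cost of stage $j$ is $(\frac23+o(1))n_jD_j^2$. Since $L$ is slowly varying, $\sum_{i\le j}n_iD_i^2\sim2N_jD_j^2$. The assertion follows because $R_n$ is nondecreasing and $N_{j+1}\sim N_j$. ∎

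The models in the next theorem satisfy (2.1) to (2.4), with one $K$ for every bounded set of $(\theta,b)$. Hence the modified KW procedure is among the procedures considered there, and it attains the bound in (ii).

THEOREM 5.2. *Let $A$ be positive definite and $\sigma>0$. Suppose that*
$$M(x)=b-\tfrac12(x-\theta)'A(x-\theta),$$
*that $u_n=0$, and that the $v_n$ are independent $N(0,\sigma^2)$. Consider any procedure, which may depend on $A$ and σ. If $L(t)=\lambda\log t$, assume that $E[O_n]=O(n^{1-\lambda})$ uniformly on bounded sets of $(\theta,b)$. Then the following hold for Lebesgue almost every $(\theta,b)\in R^{d+1}$.*

(i) *Almost surely on $\{O_\infty<\infty\}$,*
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac1n\cdot\frac{R_n}{\sigma\sqrt{2nL(n)}}\ge\frac43.$$

(ii) *If $O_\infty<\infty$ almost surely, then*
$$\limsup_{n\to\infty}\frac{E[R_n]}{\sigma\sqrt{2nL(n)}}\ge\frac43.$$

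(iii) *If $O_\infty<\infty$ almost surely and equality holds in (ii), then the margins $y_n=(\theta-X_{n+1})^{(1)}/(G_{11}D(n))$ satisfy, for every $\gamma>0$,*
$$\frac1{\log N}\sum_{n\le N}\frac1nP\{|y_n-\sqrt3/2|>\gamma\}\to0.$$

PROOF. The substitution $x=G\tilde x$ reduces $A$ to the identity and preserves overshoots. Fix the last $d-1$ coordinates of θ and reveal them to the experimenter. The first coordinates of the settings then form a procedure in the model (4.11), whose cost is at most $R_n$. By Fubini's theorem it suffices to prove (5.2) below in that model.

The function
$$\Psi(y)=y^{-2}+\frac{16}{3\sqrt3}\,y,\qquad y>0,$$
is strictly convex and has its minimum 4 at $y=\sqrt3/2$. For $\gamma>0$ choose $c_\gamma>0$ such that $\Psi(y)\ge4+2c_\gamma$ when $|y-\sqrt3/2|>\gamma$. Put
$$U_N=\frac1{\log N}\sum_{n\le N}\frac{R_n}{n^2D(n)^2},\qquad V_N=\frac1{\log N}\sum_{n\le N}\frac1n1_{\{|y_n-\sqrt3/2|>\gamma\}}.$$
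We shall show that for almost every parameter, almost surely on $\{O_\infty<\infty\}$,
$$\liminf_{N\to\infty}\,(U_N-c_\gamma V_N)\ge4/3.\tag{5.2}$$
This gives (i). Since $V_N$ is bounded, Fatou's lemma then gives (ii) and (iii).

Fix a path on which $O_\infty<\infty$ and the conclusion of Lemma 4.4 holds for all rational ε, and fix such an ε. Let $T_n=\sum_{i=0}^n(\theta-X_i)$. Apply the inequality $s^2\ge2as-a^2$ in (4.12), with $s=\theta-\bar X_n$ and $a=2D(n)/\sqrt3$. We get
$$2R_n\ge I_n+\frac4{\sqrt3}D(n)T_n-\frac43(n+1)D(n)^2-\theta^2-1.\tag{5.3}$$

Divide (5.3) by $n^2D(n)^2$, sum over $n\le N$, and interchange the order of summation in the term containing $T_n$. The function $t^{-2}D(t)^{-1}$ varies regularly with exponent $-7/4$. Thus there is an $n_0$ such that, for large $N$ and $n_0\le n\le N/\log N$,
$$\sum_{m=n+1}^N\frac1{m^2D(m)}\ge(1-\varepsilon)\frac4{3nD(n)}.$$
We may also suppose that $y_n\ge0$ for $n\ge n_0$, so that the terms with $n>N/\log N$ can be dropped. We obtain
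$$2U_N\log N\ge\sum_{n_0\le n\le N/\log N}\frac1n\Big\{\frac{I_n}{nD(n)^2}+(1-\varepsilon)\frac{16}{3\sqrt3}\,y_n\Big\}-\frac43\log N-O(1).\tag{5.4}$$

The expression in braces is nonnegative. When (4.13) holds, we have $y_n>0$ and
$$\frac{I_n}{nD(n)^2}\ge(1-2\varepsilon)^2y_n^{-2},$$
so that the expression is at least $(1-4\varepsilon)\Psi(y_n)$.

To prove (5.2) we need only consider a sequence of $N$ along which $U_N$ is bounded. At the $n$ which are not regular,
$$\frac{R_n}{nD(n)^2}\ge\frac{\log n}{\sigma\sqrt{2L(n)}}\to\infty.$$
Along our sequence, the sum of $1/n$ over these $n\le N$ is therefore $o(\log N)$. By Lemma 4.4, the same is true of all $n\le N$ at which (4.13) fails. The range $N/\log N<n\le N$ also has weight $o(\log N)$. Hence (5.4) yields
$$2U_N\ge(1-4\varepsilon)(4+2c_\gamma V_N)-\tfrac43-o(1).$$
Letting $\varepsilon\to0$ proves (5.2). ∎

Part (iii) explains the form of the procedure. In the sense of logarithmic averages, an optimal procedure must keep nearly all its experiments at the margin $(\sqrt3/2)G_{11}D(n)$. This margin accounts for 3/4 of the total 4/3. Our procedure pays the remaining 7/12 for rare, long excursions to the safe side.

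EXAMPLE OF THE LEVEL ERRORS

Let the $u_n$ be independent of the past and uniformly distributed on the ball of radius $n^{-a/2}$, so that their variances have order $n^{-a}$. If $a\ge1/2$, then (2.3) holds, and by Theorem 5.1 the errors do not change the leading term of the cost. If $0\le a<1/2$, then (2.1) gives $M(\theta)-M(x)\ge|x-\theta|^2/(2K)$, and every procedure has $E[R_n]\ge cn^{1-a}$. Thus the exponent 1/4 in (2.3) cannot be lowered.

The lower bound concerns logarithmic averages and upper limits. It makes no claim for a single horizon fixed in advance. We have not determined the best constant when several factors must all stay below their optimal values, or when the levels must be monotone.
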